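# Graph Quasirandomness for Stochastic Block Models Beyond Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bangachev and Bresler proved that, in four families of stochastic block models, signed counts of stars and 4-cycles are as powerful for testing against $\mathbb G(n,1/2)$ as all constant-degree polynomials. We show that these counts, given $n^{1+\varepsilon}$ vertices in place of $n$, match two much larger classes of tests.

1. Unconditionally, they match all polynomials of degree $c_\varepsilon\log^2 n$. The order $\log^2 n$ is optimal.
2. Under the partite planted clique conjecture, they match **all polynomial-time algorithms**. For diagonal models we require that an $n^{-o(1)}$ fraction of the vertices carry no signal. A planted clique assumption is unavoidable.

After adding one graph $K_{2,t}$ to the list, both results hold for every model with $n^{o(1)}$ communities, and more generally for every model of rank $n^{o(1)}$. The main tool is a single reduction that reaches all block models satisfying a few norm bounds.

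**Keywords:** Stochastic Block Models, Quasirandom Graphs, Average-Case Reductions.

## 1 Introduction

### 1.1 Background

**Quasirandomness and Testing.** Chung, Graham and Wilson [CGW89] showed that edges and 4-cycles decide whether all small subgraph densities of a graph look random. Yu, Zadik and Zhang [YZZ24] found an analogue in testing: among constant-degree polynomials, signed star counts are optimal for detecting a planted subgraph. Bangachev and Bresler considered the problem
$$\mathsf H_0:\mathbb G(n,1/2)\qquad\text{versus}\qquad \mathsf H_1:\mathbb{SBM}(n;p,Q).$$

**Theorem 1.1** ([BB25, Theorem 1.4]). *Let the block model be diagonal, be non-negative, have community probabilities bounded below, or have two communities. If a constant-degree polynomial separates $\mathsf H_0$ and $\mathsf H_1$, then so does the signed count of a star or of the 4-cycle.*

**Beyond Constant Degree.** With $n^{1+o(1)}$ vertices, their argument reaches degree $o(\log n/\log\log n)$ [BB25, Proposition 5.1]. They leave degree $\omega(\log n)$ open. The question that motivates their paper goes further: can the failure of a few simple statistics imply the failure of every efficient algorithm?

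Bounds for polynomials cannot settle that question alone, since low-degree hardness does not imply computational hardness in general (see [BHJK25] and the discussion in [CL26]). The rigorous consequences of low-degree hardness in [HKK+26, CL26] do not cover general algorithms on dense block models. We address both questions.

### 1.2 Signed Counts, Block Models, and the Hardness Assumption

We encode a graph by signs $G_{uv}\in\{\pm1\}$, with $G_{uu}=0$. For a symmetric matrix $A$ with entries in $[-1,1]$, the random graph $\mathbb G(A)$ has independent edges with $\mathbb EG_{uv}=A_{uv}$.

A *model* $(p,Q)$ is a positive probability vector $p$ on a finite set of labels, together with a symmetric matrix $Q$ with entries in $[-1,1]$. Both may depend on $n$. To sample $\mathbb{SBM}(N;p,Q)$, draw independent labels $x_1,\dots,x_N\sim p$ and output $\mathbb G(A)$ with $A_{uv}=Q_{x_ux_v}$ for $u\ne v$. We write $\beta=\max|Q_{xy}|$.

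For a graph $H$ with $v(H)$ vertices, none of them isolated, put $\chi_H(G)=\prod_{uv\in E(H)}G_{uv}$. The signed count $\mathsf{SC}_H$ is the sum of $\chi_{H'}$ over all copies $H'$ of $H$ in the complete graph. Let
$$\Phi(H)=\mathbb E\prod_{uv\in E(H)}Q_{x_ux_v},\qquad \Psi(H)=|\Phi(H)|^{1/v(H)}.$$

For a finite list $\mathcal A$ of graphs, $\mathsf{Test}_{\mathcal A}$ rejects an $N$-vertex graph if
$$|\mathsf{SC}_H|>N^{v(H)/2}\log N\quad\text{for some }H\in\mathcal A.$$
The test does not depend on $(p,Q)$. By Chebyshev's inequality it rejects $\mathbb G(N,1/2)$ with probability $o(1)$.

As in [BB25], a polynomial *separates* two distributions if the difference of its means is $\omega(1)$ times the larger of its standard deviations. An *efficient algorithm* is a sequence of randomized circuits of polynomial size. Its *advantage* is the absolute difference between its probabilities of outputting $1$ under the two hypotheses.

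In the problem $\mathsf{PPC}(K,B,q)$ one observes a $K$-partite graph with parts of size $B$. Under the null, edges between parts appear independently with probability $q$. Under the alternative, a clique is added on one uniformly random vertex from each part.

**Conjecture 1** (Partite planted clique). *For all constants $q,\delta\in(0,1)$, if $B\to\infty$ and $K\le B^{1-\delta}$, then every efficient algorithm has advantage $o(1)$ for $\mathsf{PPC}(K,B,q)$.*

The partite conjecture is due to Brennan and Bresler [BrB19, BrB20]. We use it against circuits, and at every constant density rather than only at $1/2$. Ordinary planted clique is assumed at every constant density in [HWX15].

### 1.3 Our Results

Let $\mathsf{Star}_t$ be the star with $t$ edges and $\mathsf{Cyc}_4$ the 4-cycle.

**Theorem 1.2** (Main result). *Fix $\varepsilon\in(0,1]$ and an even integer $t>200/\varepsilon$. Let $(p,Q)$ be a sequence of models from one of these families.*

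| Family | Condition | List $\mathcal A$ |
|---|---|---|
| 1. Diagonal | $Q_{xy}=0$ for $x\neq y$ | $\mathsf{Star}_1,\mathsf{Star}_2$ |
| 2. Non-negative | all $Q_{xy}\ge0$ | $\mathsf{Star}_1,\mathsf{Star}_t$ |
| 3. Non-vanishing | $\min_x p_x\ge n^{-o(1)}$ | $\mathsf{Star}_1,\mathsf{Star}_2,\mathsf{Cyc}_4$ |
| 4. Two communities | two labels | $\mathsf{Star}_1,\mathsf{Star}_2,\mathsf{Star}_t,\mathsf{Cyc}_4$ |
| 5. Low rank | $\operatorname{rank}Q\le n^{o(1)}$ | $\mathsf{Star}_1,\mathsf{Star}_2,\mathsf{Star}_t,\mathsf{Cyc}_4,K_{2,t}$ |

*Suppose that (a) or (b) holds.*

*(a) $\mathbb{SBM}(n;p,Q)$ and $\mathbb G(n,1/2)$ are separated by a polynomial of degree*
$$D\le\min\Big\{n^{\varepsilon/20},\ \Big(\frac{\varepsilon\log n}{20\beta}\Big)^2\Big\}.$$

*(b) Conjecture 1 is true, and an efficient algorithm has advantage $\Omega(1)$ between these two distributions. In family 1, assume also that the labels with $Q_{xx}=0$ have total probability at least $n^{-o(1)}$.*

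*Then, for $N=\lceil n^{1+\varepsilon}\rceil$, $\mathsf{Test}_{\mathcal A}$ distinguishes $\mathbb{SBM}(N;p,Q)$ from $\mathbb G(N,1/2)$ with high probability.*

Part (a) always allows degree $c_\varepsilon\log^2n$, and it allows polynomial degree when $\beta\le n^{-\Omega(1)}$. Appendix A shows that the order $\log^2 n$ cannot be improved. It also shows that (b) with Conjecture 1 removed would imply the hardness of planted clique.

Theorem 1.1 needs no extra vertices, and we do not recover that feature. For general algorithms some loss is necessary. Cliques of size about $\sqrt n$ can be found efficiently [AKS98], while the counts fail there by Lemma 2.3.

Behind (b) is a hardness theorem with no restriction on the rank. Define
$$d(x)=\sum_yp_yQ_{xy},\qquad \sigma(x)=\sum_yp_yQ_{xy}^2 .$$
Expectations of these functions are over $x\sim p$.

**Definition 1.** A model is *$\rho$-flat* if
$$|\mathbb Ed|\le\rho^2,\qquad \mathbb Ed^2\le\rho^3,\qquad \mathbb E\sigma\le\rho^2,\qquad \max|d|\le\rho,\qquad\max\sigma\le\rho.$$
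It is *$\rho$-tame* if, in addition, $Q$ is entrywise non-negative or $\mathbb E_x\max_yQ_{xy}^2\le\rho$.

**Theorem 1.3** (Efficient algorithms act like constant-degree polynomials). *Assume Conjecture 1. For all constants $\kappa,L>0$ there is an integer $m$ such that the following holds for any fixed polynomial size bound and all large $n$. Let $(p,Q)$ be $n^{-1/2-\kappa}$-tame. Let $f=\sum_{H\subseteq K_n}\hat f(H)\chi_H$ be the probability that a circuit within the size bound outputs $1$. Then*
$$\Big|\mathbb E_{\mathbb{SBM}(n;p,Q)}f-\sum_{v(H)<m}\hat f(H)\Phi(H)\Big|\le n^{-L}.$$

Since $\sum\hat f(H)^2\le1$, Cauchy–Schwarz bounds the advantage of the circuit by
$$O\Big(\max_{0<v(H)<m}n^{v(H)/2}|\Phi(H)|\Big)+n^{-L}.\tag{1}$$

### 1.4 Prior Techniques and Barriers

**Comparing Fourier Coefficients.** The proofs in [YZZ24, BB25] compare the values $\Psi(H)$, and [BB25] loses factors $2^{O(D\log D)}$ along the way. Low-degree lower bounds for arbitrary planted subgraphs, where all biases are non-negative, appear in [EH25].

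**Challenge 1.** *Large degrees require a bound on $\Phi(H)$ that is uniform in $H$ and tolerates both signs.*

**Reductions.** Planted clique reductions are known for particular models. These include submatrix detection [MW15, BBH19], one dense community [HWX15], and certain two-community models [BBH18, BrB20]. Closest to our work are the Bernoulli rotations of [BrB20], which apply a design matrix chosen for the target to a Gaussianized partite instance.

**Challenge 2.** *One reduction must handle all $(p,Q)$, including communities of very different sizes and entries equal to $\pm1$.*

**Many Communities.** Our direct reduction needs $\mathbb E\sigma\ll1/n$. Take $n^{0.8}$ communities of expected size $n^{0.2}/2$, half of them cliques and half independent sets. The counts fail, but $\mathbb E\sigma\asymp n^{-0.8}$.

**Challenge 3.** *Diagonal models can carry more signal than the direct reduction produces.*

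### 1.5 Our Key Ideas

**Main Idea 1: Two Edge Covers.** We split the edges of $H$ into two covers and apply Cauchy–Schwarz, in the spirit of Lovász's inequalities for signed kernels [Lov11]. This replaces $Q$ by its entrywise square. The star-forest argument of [YZZ24, BB25] then applies.

**Main Idea 2: The Sample Is the Design.** We sample the labels ourselves and convolve their bias matrix with the partite instance. The unknown clique shifts each part by an unknown group element, which hides the labels. Main Idea 1 controls the norm of the convolution, and a separate exact gadget produces the large entries. Diagonal planting, cloning and Gaussianization are taken from [MW15, BBH18, BBH19, BrB20].

**Main Idea 3: Amplify, Then Exchange.** Averaging an algorithm over induced subgraphs lowers the error from $o(1)$ to $n^{-L}$. Here we adapt arguments for planted clique by Hirahara and Shimizu [HS24] and Nagda and Raghavendra [NR25]. The small error lets us exchange many small communities for larger ones, one group at a time.

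## 2 Preliminaries

### 2.1 Fourier Coefficients of Flat and Diagonal Models

The formula for $\Phi$ also makes sense for loopless multigraphs, and it is multiplicative over components. Below, $H$ has $v$ vertices and $e$ edges.

**Lemma 2.1.** *In a $\rho$-flat model, every loopless multigraph $H$ without isolated vertices satisfies*
$$|\Phi(H)|\le\rho^{v}\beta^{(e-2v)_+}.\tag{2}$$

*Proof.* We may assume that $H$ is connected. For a single edge, $\Phi(H)=\mathbb Ed$. Let $\lambda_i$ be the eigenvalues of $(\sqrt{p_x}Q_{xy}\sqrt{p_y})_{x,y}$. Then $\sum\lambda_i^2=\mathbb E\sigma\le\rho^2$, so a cycle has $|\Phi(H)|=|\sum\lambda_i^v|\le\rho^v$.

In every other case we can 2-colour the edges so that each vertex of degree at least $2$ meets both colours. This is a classical fact. If all degrees are even, alternate colours along an Euler tour from a vertex of degree at least $4$. Otherwise, join a new vertex to all vertices of odd degree and start the tour there.

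Let $h$ be the number of non-leaves, and let $\ell_j$ be the number of leaves whose edge has colour $j$. Averaging over the label of a leaf turns its edge into the factor $d(x_u)$, where $u$ is its neighbour.

Among the edges of colour $j$ between non-leaves, choose a minimal subset $F_j$ covering the same vertices. It is a star forest. The leaf edges, $F_1$ and $F_2$ comprise at most $2v$ edges. Bound all other edges by $\beta$. Cauchy–Schwarz gives
$$|\Phi(H)|\le\beta^{(e-2v)_+}\sqrt{Z_1Z_2},$$
where $Z_j$ is the expected product of $Q^2$ over $F_j$ and of $d^2$ over the leaves of colour $j$.

In $Z_j$, bound by $\rho^2$ each leaf factor at a vertex covered by $F_j$. What remains factorizes. A star of $F_j$ with $a$ edges contributes $\mathbb E\sigma^a\le\rho^{a+1}$. An uncovered non-leaf has $a\ge1$ leaves of colour $j$ and contributes $\mathbb Ed^{2a}\le\rho^{2a+1}$. Hence $Z_j\le\rho^{h+2\ell_j}$, and (2) follows. ∎

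The next lemma is essentially [BB25, Theorem 3.1].

**Lemma 2.2.** *In a diagonal model, a connected graph with $v\ge3$ has $|\Phi(H)|\le\beta^{e-v+1}\Psi(\mathsf{Star}_2)^v$. Hence (2) holds for all simple graphs with $\rho=\max(\Psi(\mathsf{Star}_1),\Psi(\mathsf{Star}_2))$.*

*Proof.* We have $\Phi(H)=\sum_xp_x^vQ_{xx}^e$. Since $v-1\ge2v/3$,
$$\sum_xp_x^v|Q_{xx}|^{v-1}\le\sum_x(p_x^3Q_{xx}^2)^{v/3}\le\Phi(\mathsf{Star}_2)^{v/3}.\qquad∎$$

### 2.2 From Fourier Bounds to Testing

The following is a variant of [BB25, Theorem 2.4].

**Lemma 2.3.** *Suppose (2) holds for all simple graphs, with $\rho\le1$. Fix $H$ and sample $N$ vertices.*

1. *If $N\rho^2\le1$, then $\mathbb E\,\mathsf{SC}_H^2=O(N^v)$.*
2. *If $N\rho^2\ge N^{\Omega(1)}$ and $\Psi(H)\ge\rho N^{-o(1)}$, then $\mathsf{SC}_H=(1+o(1))\mathbb E\,\mathsf{SC}_H$ with high probability.*

*Proof.* Vertex-disjoint copies of $H$ are independent. If two copies share $j\ge1$ vertices, their symmetric difference covers at least $2v-2j$ vertices. Their covariance is therefore at most $2\rho^{2v-2j}$. Thus
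$$\operatorname{Var}\mathsf{SC}_H=O\Big(N^v\sum_{j=1}^v(N\rho^2)^{v-j}\Big),\qquad(\mathbb E\,\mathsf{SC}_H)^2\asymp N^v\big(N\Psi(H)^2\big)^v.$$
Both claims follow, the second by Chebyshev's inequality. ∎

**Lemma 2.4.** *Suppose (2) holds for all simple graphs with $\rho=n^{-1/2-\varepsilon/4}$. Let $f$ have degree $D$ as in Theorem 1.2(a). Then*
$$|\mathbb E_{\mathsf H_1}f-\mathbb E_{\mathsf H_0}f|\le o(1)\cdot(\operatorname{Var}_{\mathsf H_0}f)^{1/2}.$$

*Proof.* The characters $\chi_H$ are orthonormal under $\mathsf H_0$. So it suffices to show that $\sum\Phi(H)^2=o(1)$, where the sum is over $H\subseteq K_n$ with $1\le e\le D$.

On a given set of $v$ vertices, there are at most $v^{4v}$ choices for the first $\min(e,2v)$ edges. There are at most $v^{2j}/j!$ choices for the other $j=(e-2v)_+$ edges. Since $j!\le D^j$,
$$\sum_{j\le D}\frac{(v\beta)^{2j}}{j!}\le\sum_j\Big(\frac{(v\beta\sqrt D)^j}{j!}\Big)^2\le \exp(2v\beta\sqrt D).$$
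The whole sum is thus at most
$$\sum_{v=2}^{2D}\Big(n\rho^2(2D)^4\exp(2\beta\sqrt D)\Big)^v\le\sum_{v\ge2}(16n^{-\varepsilon/5})^v=o(1).\qquad∎$$

## 3 A Reduction to All Tame Models

This section proves Theorem 1.3. We may assume $\kappa\le1$. Set
$$\gamma=\kappa/10,\qquad\rho=n^{-1/2-10\gamma},\qquad\tau=n^{-\gamma},\qquad K=\lceil\sqrt n\rceil.$$
Let $B$ be the power of two in $[n^{1/2+2\gamma},2n^{1/2+2\gamma})$, and let $\Gamma$ be the $\mathbb F_2$-vector space of size $B$. We work with $M=KB$ vertices, indexed by $[K]\times\Gamma$.

Let $A$ be a symmetric $M\times M$ matrix with zero diagonal and entries in $[-1,1]$. Write $A_{IJ}:\Gamma^2\to[-1,1]$ for its blocks. An entry is *large* if its absolute value exceeds $\tau$. A superscript $\circ$ means that large entries are replaced by zero.

**Definition 2.** The matrix $A$ is *$C$-admissible* if, for all $I\le J$:

- **(A1)** $\big|\sum_{z\in\Gamma^2}A^\circ_{IJ}(z)\psi(z)\big|\le\sqrt\tau$ for every character $\psi$ of $\Gamma^2$.
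- **(A2)** $A_{IJ}$ has at most one large entry, or it has at most $C$ large entries and all are positive.

### 3.1 Samples Are Admissible

**Proposition 3.1.** *For every $L'$ there is a constant $C$ with the following property. Draw $M$ labels from a $\rho$-tame model, and let $A_{uv}=Q_{x_ux_v}$ for $u\neq v$. With probability $1-O(n^{-L'})$, some reordering of the vertices makes $A$ $C$-admissible.*

*Proof.* Put $\rho_1=2\rho/\tau^2$, so that $2B\rho_1\le8n^{-6\gamma}$. Entrywise,
$$|Q-Q^\circ|\le Q^2/\tau,\qquad \mathbf 1[|Q|>\tau]\le Q^2/\tau^2.$$
In particular, removing the large entries changes $d(x)$ by at most $\sigma(x)/\tau$. Also $\mathbb E\sigma^2\le\rho^3$. It follows that both $(p,Q^\circ/\tau)$ and $(p,\mathbf 1[|Q|>\tau])$ are $\rho_1$-flat models.

*Condition (A1).* Fix at most $2B$ vertices, and fix coefficients $c_{uv}\in[-1,1]$ on their ordered pairs. Expand the $2k$-th moment of $\sum_{u\ne v}c_{uv}A^\circ_{uv}/\tau$. There are $O_k((2B)^j)$ terms spanning $j$ vertices, and Lemma 2.1 bounds each by $\rho_1^j$. The moment is therefore $O_k(1)$, and for every constant $k$,
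$$\Pr\Big[\Big|\sum c_{uv}A^\circ_{uv}\Big|>\sqrt\tau\Big]=O_k(\tau^k).$$

Take a union bound over $I$, $J$, $\psi$, and the $M^{O(C)}$ ways to replace at most $C$ vertices in each of the parts $I$ and $J$. With probability $1-n^{-\omega(1)}$, condition (A1) holds for *every* reordering that changes at most $C$ positions per part.

*Condition (A2) when $Q\ge0$.* More than $C$ large entries in a block give a simple graph of large entries with $\lceil C/2\rceil$ edges. It has at least $\sqrt C$ vertices. By Lemma 2.1, such a graph appears in some block with probability $O_C(K^2(2B\rho_1)^{\sqrt C})$. This is small enough for large $C$.

*Condition (A2) otherwise.* Call a vertex $u$ *heavy* if $\max_y|Q_{x_uy}|>\tau$. By tameness, this has probability at most $\rho_1$. Outside an event of probability at most $K(B\rho_1)^C+(3B\rho_1)^K$, each part has at most $C$ heavy vertices and there are at most $K$ in total.

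Swap the surplus heavy vertices into distinct parts that have none. This changes at most $C$ positions per part and leaves at most one heavy vertex in each part. Both ends of a large entry are heavy, so each block has at most one large entry. ∎

### 3.2 Hiding an Admissible Matrix

**Proposition 3.2.** *For every integer $C\ge1$ there is a constant $q$ with the following property. For each $C$-admissible $A$, there is an efficient map on instances of $\mathsf{PPC}(K,\lceil qB/2\rceil,q)$ that, up to total variation $o(1)$, sends*

- *the null to $\mathbb G(M,1/2)$, and*
- *the alternative to a mixture of vertex relabelings of $\mathbb G(A)$.*

*Proof.* Let $q_0=1/(10C)$ and $q=q_0^{C+1}$. Real numbers are handled with polynomially many bits, at a cost of $o(1)$ in total variation.

**Step 1: Planting the diagonal.** We first produce arrays $X_{IJ}\in\{0,1\}^{\Gamma^2}$ for all $I\le J$. Their entries should be independent $\mathsf{Bern}(q)$ variables. Under the alternative, the entries $X_{IJ}(s_I,s_J)$ should instead equal $1$, for independent uniform $s_I\in\Gamma$.

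For each $I$, choose a uniformly random set $S_I\subseteq\Gamma$ of size $1+\mathsf{Bin}(B-1,q)$. Inject the $I$-th input part into $S_I$ uniformly at random, which is possible except with probability $\exp(-\Omega(B))$. Copy the input edges and set $X_{II}(y,y)=\mathbf 1[y\in S_I]$. Fill all other entries with fresh $\mathsf{Bern}(q)$ variables.

Under the alternative, the image $s_I$ of the clique vertex is uniform in $S_I$. Equivalently, $s_I$ is uniform in $\Gamma$ and every other element lies in $S_I$ independently with probability $q$. This is the required law.

Under the null, the likelihood ratio to the required law is $\prod_I|S_I|/(qB)$. Its variance is $(1+\frac{1-q}{qB})^K-1=o(1)$.

From now on we condition on the $s_I$ and treat each block independently. Write $a=A_{IJ}$ and $z^*=(s_I,s_J)$. We need independent signs $Y(z)$, for $z\in\Gamma^2$, with mean $0$ under the null and mean $a(z+z^*)$ under the alternative.

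**Step 2: Cloning.** Replace each $1$ by $C+1$ ones. Replace each $0$ by $C+1$ independent $\mathsf{Bern}(q_0)$ bits, conditioned not to be all ones. This gives independent arrays $X^0,\dots,X^C$ of density $q_0$. Under the alternative, each has a planted $1$ at $z^*$.

**Step 3: Small entries.** Let $\mu=1/\log n$, and let $\varphi$ be the standard normal density. If $X^0(z)=1$, draw $Z(z)\sim\mathcal N(\mu,1)$. Otherwise, draw it from the density proportional to $(\varphi(y)-q_0\varphi(y-\mu))_+$.

The difference inside the brackets is negative only for $y>\log n$. So, up to total variation $n^{-\omega(1)}$, the vector $Z$ is Gaussian with identity covariance. Its mean is $0$ under the null and $\mu\mathbf 1_{z^*}$ under the alternative.

Let $T(z,z')=2\mu^{-2}a^\circ(z+z')$. The characters of $\Gamma^2$ diagonalize this symmetric matrix, so (A1) gives $\|T\|\le2\mu^{-2}\sqrt\tau\le1$. With a fresh standard Gaussian vector $Z''$, put
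$$Z'=TZ+(\mathrm{Id}-T^2)^{1/2}Z''.$$
Its coordinates are independent and have variance $1$. Their means are $0$ under the null and $2\mu^{-1}a^\circ(z+z^*)$ under the alternative.

Draw a sign $U(z)$ whose conditional mean is $\mu Z'(z)$ truncated to $[-1,1]$. Truncation changes its expectation by $n^{-\omega(1)}$. Up to negligible total variation, the $U(z)$ are thus independent, with means $0$ or $2a^\circ(z+z^*)$ respectively.

**Step 4: Large entries.** Let $w_1\ge\dots\ge w_b$ be the large entries of $a$, at positions $z_1,\dots,z_b$. Put $w_{b+1}=0$ and define
$$\alpha_1=w_1,\qquad\alpha_{j+1}=\alpha_j+\frac{w_{j+1}-w_j}{(1-q_0)^j}.$$
By induction, for $1\le j\le b+1$,
$$\sum_{i<j}q_0(1-q_0)^{i-1}\alpha_i+(1-q_0)^{j-1}\alpha_j=w_j.\tag{3}$$

To generate $Y(z)$, read the bits $\xi_j=X^j(z+z_j)$ for $1\le j\le b$. If $j$ is the first index with $\xi_j=1$, draw a sign of mean $\alpha_j$. If there is no such index, draw a sign of mean
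$$\alpha_{b+1}+\frac{U(z)}{2(1-q_0)^b}.$$

These means lie in $[-1,1]$. Indeed, (A2) makes $w_1,\dots,w_{b+1}$ monotone, so the $\alpha_j$ are monotone too. Since $(1-q_0)^b\ge9/10$, we have $|\alpha_{b+1}|\le1/9$, and the second term has absolute value at most $5/9$.

The bit $\xi_j$ is planted exactly when $z+z^*=z_j$. In that case (3) gives $\mathbb EY(z)=w_j=a(z+z^*)$. If none of the bits is planted, (3) with $j=b+1$ gives $\mathbb EY(z)=\mathbb EU(z)/2$. This is again the required mean. Different positions $z$ use disjoint sets of independent variables, so the $Y(z)$ are independent.

Finally, in each diagonal block keep one entry per unordered pair of distinct vertices. Under the alternative, the output is $\mathbb G(A)$ with part $I$ shifted by $s_I$. ∎

### 3.3 Amplification: Proof of Theorem 1.3

Let $\eta=n/M\le n^{-2\gamma}$, choose $m>(L+1)/\gamma$, and put $\Delta=\eta^{m/2}\log n$. Let $f^{<m}$ be the part of the expansion of $f$ with $v(H)<m$. For a graph $G$ on $M$ vertices and a uniform injection $\iota:[n]\to[M]$, let $G_\iota$ be the induced graph on $[n]$. Define
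$$g(G)=\mathbb E_\iota f(G_\iota),\qquad R(G)=\mathbb E_\iota(f-f^{<m})(G_\iota).$$
The function $R$ is invariant under relabeling and is bounded by $n^{O_m(1)}$. We must show that $|\mathbb E_{\mathbb{SBM}(M;p,Q)}R|\le n^{-L}$.

**Step 1: Averaging damps high degrees.** For any $A$, expand $g$ in the orthonormal product basis of $\mathbb G(A)$. This basis is indexed by sets $H$ of non-deterministic pairs. Let $g_A^{\ge m}$ be the part with $v(H)\ge m$.

The coefficient of $G\mapsto f(G_\iota)$ at $H$ vanishes unless the image of $\iota$ contains all vertices of $H$. That event has probability at most $\eta^{v(H)}$. Cauchy–Schwarz and Parseval give
$$\mathbb E_{\mathbb G(A)}\big(g_A^{\ge m}\big)^2\le\eta^m\,\mathbb E f(G_\iota)^2\le\eta^m.\tag{4}$$

**Step 2: Using hardness.** For $A=0$ we have $g_A^{\ge m}=R$. So $|R|\le\Delta$ with high probability under $\mathbb G(M,1/2)$.

A polynomial-size circuit can estimate $R$ to within $\Delta$, with error probability $o(1)$. It stores the coefficients of $f^{<m}$, samples injections, and runs the given circuit. Compare this estimate with $2\Delta$ in absolute value, and compose the resulting test with Proposition 3.2. For any constant $C$, Conjecture 1 gives
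$$\Pr_{\mathbb G(A)}\big[|R|>3\Delta\big]=o(1)\quad\text{for all $C$-admissible }A.\tag{5}$$
The bound is uniform, because we may apply the conjecture to the worst matrix and circuit for each $n$.

**Step 3: From typical values to the mean.** First let $A$ be admissible with entries in $[-\frac12,\frac12]\cup\{\pm1\}$. Under $\mathbb G(A)$, the function $R_1=R-g_A^{\ge m}$ is a polynomial of degree at most $m^2$ in independent signs. Each of these signs takes both values with probability at least $1/4$.

For such polynomials, hypercontractivity gives $\|R_1\|_4\le O_m(1)\|R_1\|_2$ [O'D14, Chapter 10]. By the Paley–Zygmund inequality, $|R_1|\ge\|R_1\|_2/2$ with probability $\Omega_m(1)$. On the other hand, (4) and (5) give $|R_1|\le4\Delta$ with high probability. Therefore
$$|\mathbb E_{\mathbb G(A)}R|=|\mathbb E_{\mathbb G(A)}R_1|\le\|R_1\|_2\le8\Delta.$$

Now let $A$ be any admissible matrix. Independently round each entry of absolute value above $1/2$ to absolute value $1/2$ or $1$, preserving its sign, its mean and the symmetry of $A$. This preserves admissibility and writes $\mathbb G(A)$ as a mixture of the laws just treated. So $|\mathbb E_{\mathbb G(A)}R|\le 8\Delta$ still holds.

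Finally, average over the labels. Apply Proposition 3.1 with $L'$ so large that the exceptional event contributes $O(n^{-L-1})$. Since $\Delta=o(n^{-L})$, the theorem follows. ∎

## 4 Proofs of Main Results

Suppose the conclusion of Theorem 1.2 fails. Pass to a subsequence on which $\mathsf{Test}_{\mathcal A}$ accepts $\mathbb{SBM}(N;p,Q)$ with probability bounded away from zero. We show that neither (a) nor (b) can hold. Write $r=\operatorname{rank}Q$, and note that $r\le n^{o(1)}$ in families 3–5.

### 4.1 The Structure of Models That Fool the Counts

**Proposition 4.1.** *In family 1, $\max(\Psi(\mathsf{Star}_1),\Psi(\mathsf{Star}_2))\le n^{-1/2-\varepsilon/4}$. In families 2–5, there is a set $\mathcal B$ of labels of probability $o(1/n)$ such that conditioning $p$ to avoid $\mathcal B$ gives an $n^{-1/2-\varepsilon/4}$-flat model.*

*Proof.* Let $\zeta=\varepsilon/100$. Then $\zeta t>2$ and $N^{-1/2+5\zeta}\le n^{-1/2-\varepsilon/4}$. In family 1, if the maximum exceeded $N^{-1/2+5\zeta}$, Lemmas 2.2 and 2.3 would make the test reject with high probability. Consider families 2–5.

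**Step 1: Exceptional labels are rare.** Let $e_t$ be the elementary symmetric polynomial of degree $t$. For $k$ signs with sum $S$, every power sum equals $S$ or $k$. By Newton's identities, $t!\,e_t$ is $S^t$ plus a fixed combination of terms $S^ik^j$ with $i<t$ and $i+2j\le t$. As $t$ is even,
$$e_t\ge\frac{S^t}{2\,t!}-O_t(k^{t/2}).$$
Moreover,
$$\mathsf{SC}_{\mathsf{Star}_t}=\sum_ue_t\big((G_{uw})_w\big),\qquad\mathsf{SC}_{K_{2,t}}=\sum_{u<v}e_t\big((G_{uw}G_{vw})_w\big).$$
Since $\zeta t>2$, one degree $\sum_wG_{uw}$ of absolute value at least $N^{1/2+\zeta}/2$ makes the star count reject. One codegree $\sum_wG_{uw}G_{vw}$ of that size makes the $K_{2,t}$ count reject.

By Hoeffding's inequality, with high probability all degrees and codegrees are within $\sqrt N\log N$ of $Nd(x_u)$ and $N\langle Q_{x_u},Q_{x_v}\rangle$ respectively. Here $Q_x$ is a row of $Q$, and the inner product is that of $L^2(p)$.

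In family 3, let $\mathcal B=\emptyset$. In the other families, let $\mathcal B$ consist of the labels with $|d|>N^{-1/2+\zeta}$. In family 5, add the labels with $\sigma>N^{-1/2+2\zeta}$.

Suppose $p(\mathcal B)>N^{-1+\zeta}$. Then, with high probability, at least $N^\zeta/2$ vertices have labels in $\mathcal B$. If one of them has large $|d|$, the star count rejects.

Otherwise we are in family 5, and $2r$ vertices have large $\sigma$. The Gram matrix of their normalized rows has trace $2r$ and rank at most $r$. Its squared Frobenius norm is therefore at least $4r$, so some off-diagonal entry has absolute value at least $(2r)^{-1/2}$ (the Welch bound). The corresponding codegree makes $K_{2,t}$ reject.

Hence $p(\mathcal B)\le N^{-1+\zeta}=o(1/n)$.

**Step 2: A small graph witnesses non-flatness.** From here on, $d$, $\sigma$, $\Phi$ and $\Psi$ refer to the conditioned model. Let $\rho\le1$ be the least number for which it is $\rho$-flat:
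$$\rho=\max\big\{\Psi(\mathsf{Star}_1),\ \Psi(\mathsf{Star}_2),\ (\mathbb E\sigma)^{1/2},\ \max|d|,\ \max\sigma\big\}.$$
Suppose that $\rho>N^{-1/2+5\zeta}$. Conditioning changes $d$ and $\sigma$ by $O(p(\mathcal B))$, so $\max|d|=o(\rho)$ in families 2, 4 and 5. With eigenvalues as in Lemma 2.1, we also have $\mathbb E\sigma=\sum\lambda_i^2\le(r\,\Phi(\mathsf{Cyc}_4))^{1/2}$.

- *Non-negative models.* Here $\sigma\le d$ and $\mathbb Ed^2\le\max d\cdot\mathbb Ed=o(\rho^3)$. So $\rho=\Psi(\mathsf{Star}_1)$.
- *Non-vanishing probabilities.* Both $|d|$ and $\sigma$ are at most $\beta\le(\mathbb E\sigma)^{1/2}/\min_xp_x$.
- *Two communities.* We have $\sigma(x)\le\sum_yp_y|Q_{xy}|\le2p_x|Q_{xx}|+|d(x)|\le2(\mathbb E\sigma)^{1/2}+o(\rho)$.
- *Low rank.* The choice of $\mathcal B$ gives $\max\sigma=o(\rho)$.

In each case, some $H\in\mathcal A\cap\{\mathsf{Star}_1,\mathsf{Star}_2,\mathsf{Cyc}_4\}$ has $\Psi(H)\ge\rho N^{-o(1)}$.

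**Step 3: The witness rejects.** Delete the vertices with labels in $\mathcal B$, and call the remaining graph $G'$. With high probability, $h\le2N^\zeta$ vertices are deleted. Given the deleted set, $G'$ is a sample from the conditioned model. Lemmas 2.1 and 2.3 give, with high probability,
$$|\mathsf{SC}_H(G')|\ge N^{v(H)/2+9\zeta}.$$
The count is positive for $\mathsf{Star}_2$ and $\mathsf{Cyc}_4$, whose Fourier coefficients are non-negative. Now restore the deleted vertices.

- The edge count changes by at most $hN$.
- Restoring one vertex $u$ adds $\sum_{v\neq u}e_2((G_{uw}G_{vw})_w)\ge-N^2/2$ to the 4-cycle count. The total loss is at most $hN^2$.
- We have $2\,\mathsf{SC}_{\mathsf{Star}_2}(G)=\|G\mathbf 1\|^2-N(N-1)$, and likewise for $G'$. If $H=\mathsf{Star}_2$, this gives $\|G'\mathbf 1\|^2\ge N^2+N^{3/2+9\zeta}$. Hence $\|G\mathbf 1\|\ge\|G'\mathbf 1\|-h\sqrt N\ge N+N^{1/2+8\zeta}$, and so $\mathsf{SC}_H(G)\ge N^{3/2+8\zeta}$.

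In each case the test rejects with high probability, a contradiction. ∎

### 4.2 Polynomial Tests in All Five Families

We use a conditional low-degree argument, as in [BEH+22]. Let $\mathcal E$ be the event that none of the $n$ labels lies in $\mathcal B$, with $\mathcal B=\emptyset$ in family 1. Then $\Pr[\mathcal E]=1-o(1)$.

By Proposition 4.1 and Lemmas 2.1 and 2.2, the conditioned model satisfies the hypothesis of Lemma 2.4. Conditioning on $\mathcal E$ moves the mean of $f$ by at most $(\operatorname{Var}_{\mathsf H_1}f/\Pr[\mathcal E])^{1/2}$. So every $f$ of the permitted degree has
$$|\mathbb E_{\mathsf H_1}f-\mathbb E_{\mathsf H_0}f|\le2(\operatorname{Var}_{\mathsf H_1}f)^{1/2}+o(1)\cdot(\operatorname{Var}_{\mathsf H_0}f)^{1/2}.$$
This rules out (a).

### 4.3 Efficient Algorithms in Families 2–5

Let $\rho=n^{-1/2-\varepsilon/4}$. The conditioned model is $\rho$-flat, and on $n$ vertices it is within total variation $o(1)$ of the original. In family 2 it is $\rho$-tame.

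In families 3–5, let $\phi_i$ be an orthonormal basis of its row space in $L^2(p)$. The basis has at most $r$ elements. Cauchy–Schwarz gives $Q_{xy}^2\le\sigma(y)\sum_i\phi_i(x)^2$, so $\mathbb E_x\max_yQ_{xy}^2\le r\rho$.

In all four families, the conditioned model is thus $n^{-1/2-\varepsilon/5}$-tame. By (1) and Lemma 2.1, every efficient algorithm has advantage $o(1)$. This rules out (b).

### 4.4 Efficient Algorithms for Diagonal SBMs

Let $\rho=n^{-1/2-\varepsilon/4}$ and $\rho'=n^{-1/2-\varepsilon/8}$. Call a community *neutral* if $Q_{xx}=0$, and let $\pi\ge n^{-o(1)}$ be the neutral mass. For a set $\mathcal P$ of communities, define
$$a(\mathcal P)=\sum_{x\in\mathcal P}p_xQ_{xx}^2,\qquad c(\mathcal P)=\sum_{x\in\mathcal P}p_x^2Q_{xx},\qquad w(\mathcal P)=\sum_{x\in\mathcal P}p_x^3Q_{xx}^2.$$
By Proposition 4.1, the whole model has $|c|\le\rho^2$ and $w\le\rho^3$. To *erase* $\mathcal P$ is to make its communities neutral.

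**Lemma 4.2.** *Suppose a diagonal model has neutral mass at least $\pi/2$, and*
$$a(\mathcal P)\le n^{o(1)}\rho',\qquad|c(\mathcal P)|\le\rho^2,\qquad w(\mathcal P)\le n^{o(1)}\rho^3.$$
*Under Conjecture 1, erasing $\mathcal P$ changes the output probability of an efficient algorithm by at most*
$$O(\pi^{-3})\big(n|c(\mathcal P)|+n^{3/2}w(\mathcal P)\big)+n^{-1}.$$

*Proof.* Reveal the vertices whose labels are neither neutral nor in $\mathcal P$, together with all pairs that touch them. This information has the same law before and after erasing. Fix a value of it that maximizes the advantage, and store it in the circuit.

After erasing, the remaining graph is uniformly random. Before erasing, it is a sample on at most $n$ vertices from the model restricted to $\mathcal P$ and the neutral labels. The restriction divides probabilities by some $\theta\ge\pi/2$. So the restricted model has parameters $a=a(\mathcal P)/\theta$, $c=c(\mathcal P)/\theta^2$ and $w=w(\mathcal P)/\theta^3$.

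In any diagonal model, $\mathbb Ed=c$, $\mathbb Ed^2=w$ and $\mathbb E_x\max_yQ_{xy}^2=a$. Also $\mathbb E\sigma\le\sqrt{aw}$ and $\sigma(x)\le|d(x)|\le(\mathbb E\sigma)^{1/2}$. The restricted model is therefore $n^{-1/2-\varepsilon/10}$-tame.

Apply (1) with $L=1$, ignoring any unused vertices. By Lemma 2.2, each component of $H$ contributes a factor of at most $\max(n|c|,n^{3/2}w)\le1$ to $n^{v(H)/2}|\Phi(H)|$. ∎

**Step 1: Grouping.** Partition the non-neutral communities into groups $\mathcal P_i$. Each community of mass at least $\rho'$ forms its own group. The others are packed into groups of mass in $[\rho',2\rho']$, with at most one lighter group left over. There are $O(1/\rho')=o(n)$ groups.

Let $m_i$ be the larger of $\rho'$ and the mass of $\mathcal P_i$. Put $c_i=c(\mathcal P_i)$ and $w_i=w(\mathcal P_i)$. Then
$$\sum_i m_i\le2,\qquad c_i^2\le m_iw_i,\qquad a(\mathcal P_i)\le2\rho'.$$
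The second bound is Cauchy–Schwarz. The third follows from the mass of a packed group, and from $a\le w_i/\rho'^2$ for a single large community.

**Step 2: Substitutes.** Let $\mathcal C_i^{\pm}$ be a new community of mass $\pi m_i/8$ with diagonal entry $\pm64c_i/(\pi m_i)^2$. This entry is allowed, since its absolute value is at most $64\pi^{-2}(\rho/\rho')^{3/2}=o(1)$. We have
$$c(\mathcal C_i^\pm)=\pm c_i,\qquad w(\mathcal C_i^\pm)\le\frac{8w_i}{\pi},\qquad a(\mathcal C_i^\pm)\le\frac{512\,w_i}{\pi^3\rho'^2}.$$

**Step 3: Exchanging.** For $i=1,2,\dots$, make two moves. First create $\mathcal C_i^+$ and $\mathcal C_i^-$ out of neutral mass, which is the reverse of an erasure. Then erase $\mathcal P_i\cup\mathcal C_i^-$. When all groups have been processed, erase all the $\mathcal C_i^+$ in one last move. The result is $\mathbb G(n,1/2)$.

The substitutes never occupy more than $3\pi/8$ of the mass, so Lemma 4.2 applies to every move. Each move except the last has $c=0$, and the last has $|c|=|\sum c_i|\le\rho^2$. The values of $w$ over all moves sum to $O(\rho^3/\pi)$.

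The bounds are uniform over the moves, by Theorem 1.3. The total advantage is thus at most
$$O(\pi^{-4})\big(n\rho^2+n^{3/2}\rho^3\big)+o(n)\cdot n^{-1}=o(1).$$
This rules out (b) in family 1 and completes the proof of Theorem 1.2. ∎

## 5 Future Directions

**1. Diagonal models without neutral vertices.** Part (a) covers all diagonal models, but our proof of (b) hides each group among neutral vertices. We have not removed this requirement in general. The reduction for recovering planted colorings in [KVWX23] has a similar requirement.

**2. The hardness assumption.** Theorem 1.2(b) uses partite planted clique at all constant densities. Does it follow from ordinary planted clique at density $1/2$?

**3. Polynomial rank.** Theorem 1.3 applies at any rank. However, when $Q$ has both signs and polynomial rank, the 4-cycle count no longer controls $\mathbb E\sigma$. We do not obtain matching bounds in that generality.

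## Appendix A: Limits Imposed by Planted Clique

**Proposition A.1.** *Fix $\alpha\in(1/2,1)$. Let $\rho=n^{-\alpha}$, $p=(\rho,1-\rho)$ and $Q=\operatorname{diag}(1,0)$.*

1. *For every fixed list $\mathcal A$ and $n\le N\le n^{2\alpha}$, $\mathsf{Test}_{\mathcal A}$ accepts $\mathbb{SBM}(N;p,Q)$ with high probability.*
2. *A polynomial of degree $O(\log^2n)$ separates $\mathbb{SBM}(n;p,Q)$ from $\mathbb G(n,1/2)$.*

*Proof.* Since $\Phi(H)=\rho^{v(H)}$, the first claim follows from Lemma 2.3.

For the second, let $f$ count cliques of size $k=\lceil5\log_2n\rceil$. Consider the event that two $k$-sets $U,U'$ are both cliques. If $j$ vertices of $U\cup U'$ lie outside the planted community, the event prescribes at least $j(k-1)/2$ fair coins. Since $2k\rho^{-1}2^{-(k-1)/2}=o(1)$, its probability is $(1+o(1))\rho^{|U\cup U'|}$, uniformly in $U$ and $U'$.

Hence $\mathbb E_{\mathsf H_1}f\sim\binom nk\rho^k\to\infty$. For independent uniform $U$ and $U'$,
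$$\frac{\mathbb E_{\mathsf H_1}f^2}{(\mathbb E_{\mathsf H_1}f)^2}\sim\mathbb E\rho^{-|U\cap U'|}\le\sum_{j\ge0}\Big(\frac{k^2}{n\rho}\Big)^j=1+o(1).$$
Under the null, $\mathbb Ef^2\le\sum_{j\ge k}(4n\,2^{-(k-1)/2})^j=o(1)$. ∎

This model belongs to families 1, 2, 4 and 5. Take $\varepsilon<2\alpha-1$. The two claims together show that Theorem 1.2(a) fails at some degree $O(\log^2n)$. The first shows that an unconditional version of (b) would rule out efficient detection of a planted clique of expected size $n^{1-\alpha}$.
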